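\documentclass[11pt,oneside]{amsart}
\usepackage{geometry,enumitem,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\n}{{\mathbf n}}
\newcommand{\hS}{\widehat S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\fa}{\mathfrak a}
\newcommand{\sH}{\mathsf H}
\newcommand{\sC}{\mathsf C}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[TV-norm regularization on solid samples]{Uniqueness and non-uniqueness for
TV-norm regularized inverse potential problems on solid samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} We consider least-squares recovery of a
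magnetization, with a total variation penalty, when the sample is a solid or a
closed surface. We prove that the minimizer is unique for all data on smooth
convex bodies, on smooth bodies that are not real analytic and, for planar
measurements, on polyhedra. We then construct a star-shaped real analytic body,
and measurements outside it, for which uniqueness fails.}

\section{Notation and preliminaries}

Throughout, $S\subset\R^3$ is compact and $\hS$ is the union of $S$ with the
bounded components of its complement. A magnetization is an element $\bmu$ of
$\mathcal M(S)^3$, the space of $\R^3$-valued Borel measures on $S$, normed by
$\|\bmu\|_{TV}=|\bmu|(S)$. With $N(x)=1/(4\pi|x|)$, its potential is the locally
integrable function $\Phi_\bmu=-N*\dv\bmu$, so that $\Delta\Phi_\bmu=\dv\bmu$. We
call $\bmu$ \emph{silent} if $\Phi_\bmu=0$ off $\hS$. Equivalently,
\begin{equation}\label{silent}
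\int\nabla u\cdot d\bmu=0\qquad\text{for every $u$ harmonic near }\hS.
\end{equation}

The forward operator $A:\mathcal M(S)^3\to\mathcal H$, defined in the box below,
records one component of the field. We ask whether
\[
\mathcal F_{\lambda,f}(\bmu):=\|f-A\bmu\|_{\mathcal H}^2+\lambda\|\bmu\|_{TV}
\]
has exactly one minimizer for \emph{every} $f\in\mathcal H$ and $\lambda>0$.
Existence follows from weak-star compactness.

Such criteria were studied in \cite{BP}, and for magnetizations in \cite{BVHNS},
where consistency is proved for sparse sources on slender sets. A compact set is
slender if it has zero volume and connected complement. Baratchart, Hardin and
Villalobos Guill\'en \cite[Lemma 4.2]{Notes} showed that discrete minimizers
converge along subsequences, and that the whole sequence converges when the
continuous minimizer is unique. They proved uniqueness for planar $S$ in
\cite{BVH}, and for all slender $S$ in \cite{BHV}, which also allows weights and
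other elliptic operators. These results rest on the fact that silent measures on
a slender set are divergence free. On a solid or a closed surface this is false.

We show that the answer then depends on the shape of the sample. If $\hS$ is a
body with $C^1$ boundary, uniqueness holds unless that body is both real analytic
and non-convex (Theorem~\ref{uniq}, which also covers polyhedra). Our main
result, Theorem~\ref{main}, is that it does fail on some real analytic
star-shaped body. Thus the theorem of \cite{BHV} does not extend to all samples,
even among those diffeomorphic to a ball.

Both results come from a tangential oblique derivative problem, namely the
linearization of the Backus problem \cite{Backus,KMO}. The distinction between its
two kinds of tangency goes back to \cite{Hor,EK}, and we use the parametrix of
Duistermaat and Sj\"ostrand \cite{DS}. The counterexample borrows two further
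ideas: producing a low frequency term from two fast oscillations, as in
\cite{Nash}, and deducing analyticity from a symmetry parameter, as in \cite{Ang}.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
A \emph{measurement} consists of a compact set $Q\subset\R^3\setminus\hS$, a finite
positive measure $\rho$ on $Q$ and a Borel field $v$ of unit vectors on $Q$. We put
$\mathcal H=L^2(Q,\rho)$ and $A\bmu=v\cdot\nabla\Phi_\bmu$. Then $A$ is
sequentially weak-star to norm continuous, and
\[
A^*g=\nabla h_g,\qquad h_g(y):=\int g(x)\,v(x)\cdot\nabla N(x-y)\,d\rho(x).
\]
The function $h_g$ is harmonic off $Q$ and vanishes at infinity. The measurement is
\emph{admissible} if

\smallskip
(H1) $A\bmu=0$ only when $\bmu$ is silent, and

(H2) $\hS$ lies in the unbounded component of $\R^3\setminus Q$.

\smallskip
An example is a horizontal disk above $S$, with area measure and $v=e_3$. Indeed,
if $\partial_3\Phi_\bmu$ vanishes on the disk, it vanishes on its plane, hence above
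that plane. By decay and analyticity, $\Phi_\bmu=0$ off $\hS$.
}}

\section{Critical point equations and traps}

Given $\bmu$, put $h=\frac2\lambda h_{f-A\bmu}$, $X=\nabla h$ and $F=|X|^2$. By
\cite[Theorem 3.1 and Remark 3]{Notes}, $\bmu$ minimizes $\mathcal F_{\lambda,f}$ if
and only if
\begin{equation}\label{CP}
F\le1\ \text{ on }S,\qquad d\bmu=X\,d|\bmu|.
\end{equation}
All minimizers have the same image under $A$, hence the same $h$. We call a bounded
domain $\Omega$ a \emph{trap} for a function $h$, harmonic near $\overline\Omega$,
if $|\nabla h|<1$ in $\Omega$ and $|\nabla h|=1$ on $\partial\Omega$.

\begin{lemma}\label{red}
For an admissible measurement, every minimizer is carried by $\partial\hS$. If
$\bmu_1\ne\bmu_2$ are minimizers, then $\bmu_1-\bmu_2=X\sigma$ is silent, where
$\sigma=|\bmu_1|-|\bmu_2|$, and some component of the interior of $\hS$ is a trap
for $h$.
\end{lemma}

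\begin{proof}
By (H2), $F$ is analytic on a connected neighborhood of $\hS$ on which it tends to
$0$ at infinity. So $L=\hS\cap\{F=1\}$ has zero volume. Since $F$ is subharmonic and
$F\le1$ on $\partial\hS\subset S$, the strong maximum principle gives
$L\subset\partial\hS$. By \eqref{CP}, minimizers are carried by $L$, and $X\sigma$ is
silent by (H1).

A bounded component of $\R^3\setminus L$ lies in $\hS$ and has its boundary in $L$.
It is therefore a component of the interior of $\hS$, and a trap. Suppose there is
none. Then $\Phi_{X\sigma}=0$ off $L$ by analytic continuation, hence a.e., so
$\dv(X\sigma)=0$. Cut $X$ off outside a neighborhood of $\hS$ and let $\varphi_t$ be
its flow. For smooth $u$,
\[
\frac d{dt}\int u\circ\varphi_t\,d\sigma=\int X\cdot\nabla(u\circ\varphi_t)\,d\sigma=0.
\]
Thus $\sigma$ is invariant under the flow, and so is $|\sigma|$. It follows that
$0=\int X\cdot\nabla h\,d|\sigma|=|\sigma|(L)$, a contradiction.
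\end{proof}

\begin{lemma}\label{smooth}
If a trap has $C^1$ boundary, then $\nabla F\neq0$ on that boundary, which is
therefore real analytic.
\end{lemma}

\begin{proof}
Each boundary point is the vertex of truncated interior circular cones as close to
a half-space as we wish. On such a cone, the positive superharmonic function $1-F$
dominates a positive homogeneous harmonic function of degree less than $2$ that
vanishes on the lateral boundary. So $1-F$ cannot vanish to second order at the
vertex.
\end{proof}

\section{Uniqueness of the minimizer}

Let $\Omega$ be a trap with connected analytic boundary $M$ and outer normal $\n$.
On $M$ write $X=Y+\beta\n$ with $Y$ tangent, and regard $Y$ as a derivation. Let
$\Lambda$ be the Dirichlet-to-Neumann operator. It is a symmetric classical
pseudodifferential operator, and $\Lambda-\sqrt{-\Delta_M}$ has order $0$. Set
\[
Pu=Yu+\beta\Lambda u,\qquad P^*\sigma=\Lambda(\beta\sigma)-\dv_M(\sigma Y).
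\]
These are transposes for the bilinear pairing $\langle\cdot,\cdot\rangle$ given by
area. If $u$ is harmonic, then $Pu=X\cdot\nabla u$ on $M$. Analytic boundary data
are dense in $C^\infty(M)$, and their harmonic extensions continue across $M$. So
by \eqref{silent},
\begin{equation}\label{equiv}
X\sigma\text{ is silent}\iff P^*\sigma=0 .
\end{equation}

The tangency set $\Gamma=\{\beta=0\}$ is nonempty because $\int_M\beta=0$. Put
$\Gamma_\pm=\Gamma\cap\{\pm Y\beta>0\}$. The field lines of $X$ touch $M$ from
outside along $\Gamma_+$, and from inside along $\Gamma_-$. The principal symbol
$\beta|\xi|+iY\cdot\xi$ of $P$ vanishes only over $\Gamma$. At its zeros, the Poisson
bracket of its real and imaginary parts is $\pm(Y\beta)|\xi|$. The main theorem of
\cite{DS}, applied to $P^*$, thus gives the following. We write $\|\cdot\|_\ell$ for
the norm of $H^\ell=H^\ell(M)$, and $\equiv$ for equality modulo smoothing operators.

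\begin{theorem}[Duistermaat--Sj\"ostrand]\label{DS}
Assume $\Gamma=\Gamma_+\cup\Gamma_-$. There are operators $E:H^\ell\to H^{\ell+1/2}$
and $\Pi_\pm:H^\ell\to H^\ell$, continuous for every real $\ell$, such that
\[
EP^*\equiv I-\Pi_-,\qquad P^*E\equiv I-\Pi_+,\qquad P^*\Pi_-\equiv0\equiv\Pi_+P^*.
\]
The kernel of $E$ is smooth off the diagonal. The singular support of the kernel of
$\Pi_\pm$ is the diagonal of $\Gamma_\pm\times\Gamma_\pm$.
\end{theorem}

The signs can be read from the model $P^*=-\partial_t+bt|D_x|$, whose null solutions
$e^{imx+b|m|t^2/2}$ concentrate at $t=0$ when $b<0$. The next proof uses the
truncation argument behind Kato's inequality.

\begin{lemma}\label{kato}
If $\Gamma=\Gamma_+$, then $P^*$ is injective on distributions.
\end{lemma}

\begin{proof}
Let $P^*\sigma=0$ with $\sigma$ real. Since $\Pi_-\equiv0$, $\sigma$ is smooth. The
harmonic extension $\Phi$ of $\beta\sigma$ satisfies
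$\partial_\n\Phi=\dv_M(\sigma Y)$. Let $\theta_\epsilon$ be smooth and nondecreasing,
equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$. Write
$\sigma^\pm$ for the positive and negative parts of $\sigma$. As $\epsilon\to0$,
\begin{align*}
0\le\int_\Omega\theta_\epsilon'(\Phi)|\nabla\Phi|^2
&=\int_M\theta_\epsilon(\beta\sigma)\dv_M(\sigma Y)\\
&\longrightarrow\int_{\beta>0}\dv_M(\sigma^+Y)-\int_{\beta<0}\dv_M(\sigma^-Y)
=-\int_\Gamma|\sigma|\frac{Y\beta}{|\nabla_M\beta|}.
\end{align*}
Hence $\sigma=0$ on $\Gamma$ and the limit is zero. Since
$\theta'_\epsilon(\Phi)|\nabla\Phi|^2\to\Delta\Phi^+$ as distributions, $\Phi^+$ is
harmonic. So $\Phi$ has one sign, say $\Phi\ge0$. Then $\beta\sigma\ge0$, and on
$\Gamma$ we have $\Phi=0$ and $\partial_\n\Phi=Y\sigma\ge0$. Hopf's lemma forces
$\Phi=0$, whence $\sigma=0$.
\end{proof}

\begin{theorem}\label{uniq}
Let the measurement be admissible. Then $\mathcal F_{\lambda,f}$ has a unique
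minimizer for every $f\in\mathcal H$ and $\lambda>0$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\hS$ is the closure of a convex $C^1$ domain.
\item $\hS$ is the closure of a $C^1$ domain whose boundary is not everywhere real
analytic.
\item A plane strictly separates $S$ from $Q$, and the boundary of each component of
the interior of $\hS$ contains a line segment.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose there are two minimizers, and let $\Omega$ and $\sigma$ be the trap and the
measure given by Lemma~\ref{red}. In case (b), this contradicts Lemma~\ref{smooth}.
In case (c), $F=1$ on a segment, hence on a half-line that extends it and does not
meet the separating plane. This contradicts $F\to0$ at infinity.

In case (a), $\Omega$ is the interior of $\hS$ and is analytic, and
$\beta=X\cdot\nabla F/|\nabla F|$. Because $X$ is a gradient,
$(X\cdot\nabla)X=\frac12\nabla F$. Therefore, on $\Gamma$,
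\[
Y\beta=\frac{\nabla^2F(X,X)}{|\nabla F|}+\frac{|\nabla F|}2 .
\]
The first term is the normal curvature of $M$ in the direction $X$, which is
nonnegative. So $\Gamma=\Gamma_+$, and $\sigma=0$ by \eqref{equiv} and
Lemma~\ref{kato}.
\end{proof}

Case (c) includes polyhedra, unions of voxels and cylindrical cores. Recall from
\cite{Notes} that $R$-convergence means weak-star convergence together with
convergence of the norms. The next statement shows that only the outer boundary of
the sample has to be discretized.

\begin{corollary}
In the setting of Theorem~\ref{uniq}, let $V_n\subset\mathcal M(S)^3$ be weak-star
closed subspaces such that every measure on $\partial\hS$ is the $R$-limit of a
sequence with $n$-th term in $V_n$. For all $f$ and $\lambda$, any minimizers
$\bmu_n$ of $\mathcal F_{\lambda,f}$ over $V_n$ are $R$-convergent to the minimizer
$\bmu$ over $\mathcal M(S)^3$.
\end{corollary}

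\begin{proof}
Approximating $\bmu$ shows that
$\mathcal F_{\lambda,f}(\bmu_n)\to\mathcal F_{\lambda,f}(\bmu)$. So $(\bmu_n)$ is
bounded, and by lower semicontinuity its only weak-star cluster point is $\bmu$.
Then $A\bmu_n\to A\bmu$, and the norms converge too.
\end{proof}

\begin{rmk}
Condition (H2) excludes a trivial failure. If the normal field is measured on a
sphere around a solid, then $x_3$ is of the form $h_g$ inside the sphere. By
\eqref{CP}, an interior vertical dipole and its small spherical averages are then
minimizers for the same data.
\end{rmk}

\section{A trap of revolution and some estimates}

The rest of the paper constructs a trap on which $P^*$ is not injective. A circle
in $\Gamma_-$ supplies approximate null solutions of high frequency. Correcting them
requires infinitely many conditions, attached to $\Gamma_+$. Section~\ref{pert} shows
that these can be met by changing $h$, provided $\sigma\ne0$ on $\Gamma_+$.
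Section~\ref{fail} produces an approximate solution with that property.

We use cylindrical coordinates $(r,\phi,z)$. \emph{Invariant} means invariant under
rotations about the $z$-axis.

\begin{lemma}\label{base}
There are a horizontal disk $Q_0$, with $v=e_3$, and an invariant function
$h_0=h_g$, $g\in L^2(Q_0)$, having an invariant analytic trap $\Omega_0$ below $Q_0$
with the following properties. One has $x\cdot\n>0$ on $M=\partial\Omega_0$. The set
$\Gamma=\Gamma_+\cup\Gamma_-$ is a finite union of circles, and both $\Gamma_+$ and
$\Gamma_-$ are nonempty.
\end{lemma}

\begin{proof}
Consider the harmonic polynomial $h=z-z^3/3+zr^2/2$. With $a=1+r^2/2$ and $b=z^2-1$,
\[
F=a^2+b^2-1,\qquad \partial_zh=a-b-1,\qquad
X\cdot\nabla F=4z\,\Theta,\quad \Theta:=(a-1)(a+b)-b^2 .
\]
Take the domain $a^2+b^2<R$, with $3<R<5$. On its boundary,
$x\cdot\nabla F=4a(a-1)+4b(b+1)>0$, because $a\ge\sqrt2$ when $b<0$.

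At the poles $\Theta=-b^2\neq0$, and on the equator $\Theta=a(a-2)<0$. Also $\Theta$
has no critical point with $a\ge1$. By Sard's theorem we can choose $R$ so that the
circle $a^2+b^2=R$ meets $\{\Theta=0\}$ transversally. Then $X\cdot\nabla F$ has only
simple zeros on a meridian. On the part $0\le z\le1$ of the meridian we have
$\partial_zh>0$, and $\Theta>0$ at $z=1$. So the equator belongs to $\Gamma_-$, and
some circle with $0<z<1$ belongs to $\Gamma_+$.

These properties persist when $h/\sqrt{R-1}$ is replaced by an invariant harmonic
function uniformly close to it on a large closed ball $B$. Let $Q_0$ be an invariant
disk above $B$. If a measure on $B$ annihilates all $h_g$, its Newton potential
vanishes off $B$, by the argument in the box. So it annihilates $h$. The Hahn--Banach
theorem and an average over rotations now provide $h_0$.
\end{proof}

From now on $M,Y,\beta,P$ refer to this trap, $X_0=\nabla h_0$ and $F_0=|X_0|^2$. Let
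$\Gamma_j$ be the circles of $\Gamma$ and $r_j$ their radii, numbered so that
$\Gamma_0\subset\Gamma_-$. Near $\Gamma_j$, let $t$ be arclength along meridians, with
$t=0$ and $Y=\partial_t$ on $\Gamma_j$. Put $b_j=\beta'(0)/r_j$. It is positive on
$\Gamma_+$ and negative on $\Gamma_-$.

A function has \emph{mode} $m$ if $\partial_\phi w=imw$. All norms, neighborhoods and
cutoffs are chosen invariant, and real linear maps are extended to complex functions.
A sequence indexed by $m\to\infty$ is \emph{tempered} in a given norm if it is
$O(m^K)$ for some $K$. It is \emph{negligible} if all its derivatives are $O(m^{-K})$
for every $K$. Smoothing operators map tempered sequences of mode $\pm m$ to negligible
ones. By averaging, we may suppose that $E$ and $\Pi_+$ commute with rotations. This
preserves their continuity, the regions where their kernels are smooth, and the
relations $P^*E\equiv I-\Pi_+$ and $\Pi_+P^*\equiv0$.

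Let $P'$ be either $P$ or $P^*$. We have
\begin{align}
\|w\|_{\ell+1}&\le C_\ell\bigl(\|P'w\|_\ell+\|\partial_\phi w\|_\ell+\|w\|_\ell\bigr),
\label{ell}\\
\|Yw\|_\ell+\|\beta w\|_{\ell+1}&\le C_\ell\bigl(\|P'w\|_\ell+\|w\|_{\ell+1/2}\bigr).
\label{max}
\end{align}
The first holds because the system $(P',\partial_\phi)$ is elliptic. For the second,
the symbol calculus gives
$\bigl|\|Pw\|_\ell^2-\|P^*w\|_\ell^2\bigr|\le C\|w\|^2_{\ell+1/2}$, while $P-P^*=2Y$ and
$P+P^*=2\Lambda\beta$ up to operators of order $0$.

\begin{lemma}\label{gauss}
Let $w=w_m$ have mode $-m$, with $m\to\infty$ along a sequence. Suppose $\|w\|_0=1$
and $Pw$ (respectively $P^*w$) is negligible. Then $\|w\|_\ell\le C_\ell m^\ell$ for
$\ell\ge0$. In $L^2$ near $\Gamma_j$,
\[
\partial_tw=O(m^{1/2}),\qquad \Lambda w=(m/r_j)w+O(m^{3/4}).
\]
Along a subsequence, $m^{-1/4}w$, cut off near $\Gamma_j$ and evaluated at
$t=s/\sqrt m$, $\phi=0$, converges in $L^2(ds)$ to $W_j(s)=c_je^{-|b_j|s^2/2}$. The
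$c_j$ are not all zero, and $c_j=0$ if $b_j<0$ (respectively $b_j>0$).
\end{lemma}

\begin{proof}
The first bound follows from \eqref{ell}. Then \eqref{max} gives
$\|Yw\|_0+\|\beta w\|_1\le Cm^{1/2}$, so $\|\beta w\|_0\le Cm^{-1/2}$. Let $\tilde w$
be $w$ cut off near $\Gamma_j$. We get $\|\partial_t\tilde w\|_0\le Cm^{1/2}$ and
$\|t\tilde w\|_0\le Cm^{-1/2}$. Interpolation with $\|\partial_t^3\tilde w\|_0\le Cm^3$
gives $\|\partial_t^2\tilde w\|_0\le Cm^{7/4}$. Hence
$\|(\Delta_M+m^2/r_j^2)\tilde w\|_0\le Cm^{7/4}$, and the spectral theorem yields the
estimate for $\Lambda w$.

The rescaled functions $W$ have $W'$ and $(1+|s|)W$ bounded in $L^2(\R)$, so they are
precompact in $L^2(\R)$. The mass of $w$ away from $\Gamma$ tends to zero, so the
limits are not all zero. Dividing the equation by $\sqrt m$ and passing to the limit
gives $W_j'+b_jsW_j=0$ (respectively $W_j'-b_jsW_j=0$). The stated functions are the
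$L^2$ solutions.
\end{proof}

For each $j$, fix an invariant solid torus $T_j$ with circular section that touches
$M$ from outside along $\Gamma_j$. We take the tori so thin that they avoid one
another, the axis and $Q_0$, and that $\dist(y,T_j)\ge c\dist(y,\Gamma_j)^2$ on $M$. Let
$\mathcal T$ be the space of complex trigonometric polynomials of degree at most $D$
with a zero of order at least $5$ at the origin, with any norm $|\cdot|$. The integer
$D\ge4$ will be fixed in Lemma~\ref{approx}. The following lemma is proved in the
appendix.

\begin{lemma}\label{waves}
For $m\ge m_0$ there are functions $\kappa=\kappa_{j,m}[p]$ of mode $m$, linear in
$p\in\mathcal T$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\kappa$ is a sum of functions of mode $m$, one for each torus $T_i$. The $i$-th
is harmonic off a circle interior to $T_i$ and vanishes at infinity. For small
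$\delta\geq 0$, it is bounded by $C|p|e^{Cm\delta}$ within distance $\delta$ of
$\R^3\setminus T_i$.
\item $\kappa$, $\nabla\kappa$ and $\nabla^2\kappa$ vanish on $\Gamma$.
\item For $y\in M$, complex $|\zeta|\le c\beta(y)^2$, $\ell\ge0$ and $i=0,1,2$,
\[
\bigl|\nabla^\ell(X_0(y)\cdot\nabla)^i\kappa\,(y+\zeta\n(y))\bigr|
\le C_\ell|p|\,m^{\ell+i/2}e^{-cm\dist(y,\Gamma_j)^2}.
\]
Here $\kappa$ is continued holomorphically and $X_0(y)$ is a constant vector.
\item Near $\Gamma_j$, at $t=s/\sqrt m$ and $\phi=0$, as $m\to\infty$,
\[
\kappa\to q,\qquad m^{-1/2}\partial_t\kappa\to q',\qquad
(r_j/m)\,\partial_\n\kappa\to q,\qquad q(s):=p(\vartheta_js)e^{-\alpha_js^2}.
\]
The constants $\alpha_j>0$ and $\vartheta_j\neq0$ depend only on $M$ and $T_j$.
\end{enumerate}
\end{lemma}

\section{Perturbations of the trap}\label{pert}

Let $\cK$ be the Hilbert space of series
\[
\kappa=\re\sum_{j}\sum_{m\ge m_0}\kappa_{j,m}[p_{j,m}],\qquad
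\|\kappa\|^2=\sum_{j,m} m^{23/2}|p_{j,m}|^2<\infty,
\]
identified with their coefficients. Let $\cK_n^+$ be the subspace in which only
circles of $\Gamma_+$ and multiples $m$ of $n$ occur. Fix small neighborhoods $U_+$ of
$\Gamma_+$ and $U_0$ of $\Gamma_0$ in $\overline\Omega_0$, with disjoint closures. Put
\[
\mathcal I=\{e\in H^5:e|_\Gamma=0\},\quad \mathcal W=\{w\in H^4:\beta w\in H^5\},\quad
\mathcal D=\{w\in\mathcal W:Yw\in H^4\}.
\]
We use the same letters for vector fields. Since $H^4$ is a Banach algebra, so is
$\mathcal W$. By Hardy's inequality, $e\mapsto e/\beta$ is bounded from $\mathcal I$ to
$H^4$. The identity $\nabla(ew)=w\nabla e+(e/\beta)\beta\nabla w$ then shows that
\begin{equation}\label{ideal}
\mathcal I\cdot\mathcal W\subset\mathcal I,\quad\text{continuously}.
\end{equation}
By \eqref{max}, $E$ is bounded from $H^4$ to $\mathcal D$.

\begin{lemma}\label{family}
For small $\kappa\in\cK$, put $h=h_0+\kappa$. There is a diffeomorphism $\Psi$ of
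$\overline\Omega_0$ onto the closure of a domain $\Omega_\kappa$, disjoint from the
$T_j$, such that $|\nabla h|=1$ on $\partial\Omega_\kappa$. With
$\sC=(\det D\Psi)(D\Psi)^{-1}(D\Psi)^{-T}$ and $\tilde u=u\circ\Psi$, one has
\begin{equation}\label{pull}
(\nabla h\cdot\nabla u)\circ\Psi=Y_\kappa\tilde u+\beta_\kappa\,\n\cdot\sC\nabla\tilde u
\quad\text{on }M
\end{equation}
for all smooth $u$, where $Y_\kappa$ is tangent to $M$. The map
\[
\kappa\mapsto(\Psi,\,Y_\kappa-Y,\,\beta_\kappa)\in
H^{11/2}(\Omega_0)\times\mathcal I\times\mathcal I
\]
is analytic, commutes with rotations and equals $(\mathrm{id},0,\beta)$ at $0$. For
$\kappa'$ and $\kappa$ in small fixed balls of the complexifications of $\cK$ and
$\cK_n^+$, its values at $\kappa'+\kappa$ and at $\kappa'$ differ by
$O(e^{-cn}\|\kappa\|)$ outside $U_+$, in the same norms.
\end{lemma}

\begin{proof}
\emph{Compositions.} Let $w(y,\zeta)$ be one of
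\[
\nabla\kappa,\qquad\beta^2\nabla^2\kappa,\qquad\beta\,\nabla^2\kappa\,X_0,\qquad
\nabla^2\kappa\,X_0\cdot X_0,
\]
with $\beta,X_0$ evaluated at $y\in M$ and $\kappa$ at $y+\zeta\n$. By
Lemma~\ref{waves}(iii), the derivatives of order $\ell$ in $(y,\zeta)$ of its $(j,m)$
term are at most $C|p_{j,m}|m^{\ell+1}e^{-cm\dist(y,\Gamma_j)^2}$. Let $w_\ell(y)$ be
the supremum of the derivatives of order $\ell$ of $w$, as $\zeta$ ranges over the disk
of half the radius allowed there. The Cauchy--Schwarz inequality gives
$\|w_\ell\|_{L^\infty}\le C\|\kappa\|$ for $\ell\le4$. Cauchy's formula in $\zeta$ and
Plancherel's formula in $\phi$ give
\[
\|w_5\|_0^2\le C\sum|p_{j,m}|^2m^{12}m^{-1/2}=C\|\kappa\|^2 .
\]

Let $\mathcal I'=\{\eta\in\mathcal I:\nabla_M\eta=0\text{ on }\Gamma\}$. As
$H^5\subset C^3$, each complex $\eta\in\mathcal I'$ satisfies
$|\eta|\le C\|\eta\|_5\beta^2$. So $w(y,\eta(y))$ is defined for small $\eta$. In its
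derivatives of order at most $5$, the fifth derivatives of $w$ are multiplied only by
first derivatives of $\eta$. Every other term contains at most one derivative of $\eta$
of order above $3$. Hence $\|w(\cdot,\eta)\|_5\le C\|\kappa\|$. In the same way,
$\nabla^2\kappa(y+\eta\n)$ is bounded in $H^4$. These compositions are linear in
$\kappa$. They are holomorphic in $\eta$, being uniform limits of their partial sums.

\emph{The boundary.} It follows that $(\kappa,\eta)\mapsto
(\nabla h\cdot\nabla h)(y+\eta\n)-1$ is analytic. By Lemma~\ref{waves}(ii) it takes
values in $\mathcal I'$. Its derivative in $\eta$ at the origin is multiplication by
$|\nabla F_0|>0$. The implicit function theorem gives an analytic zero
$\eta(\kappa)\in\mathcal I'$, whose derivative at $0$ in the direction $\kappa$ is
\begin{equation}\label{etadot}
\dot\eta=-2\,X_0\cdot\nabla\kappa/|\nabla F_0|.
\end{equation}
Let $\mathcal E$ denote harmonic extension. Take cutoffs $\chi_1,\chi_2$ supported in
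$U_+$, with $\chi_1=1$ near $\Gamma_+$ and $\chi_2=1$ on the support of $\chi_1$. Put
\[
\Psi=\mathrm{id}+\chi_2\,\mathcal E(\chi_1\eta\n)+\mathcal E((1-\chi_1)\eta\n).
\]
The bound $|\eta|\le C\|\kappa\|\beta^2$ keeps $\Omega_\kappa$ out of the tori.

\emph{The coefficients.} Let $X$ and $\sH$ be $\nabla h$ and $\nabla^2h$ evaluated at
$y+\eta\n$. We have shown that
\[
e:=X-X_0\in\mathcal I,\qquad\sH\in H^4,\qquad
\beta^2\sH,\ \ \beta\sH X_0,\ \ \sH X_0\cdot X_0\in H^5 .
\]
Since $\beta\nabla(\sH e)=\beta\sH\nabla e+(\beta^2\nabla\sH)(e/\beta)\in H^4$, we get
$\sH X\in\mathcal W$. By \eqref{ideal} and Lemma~\ref{waves}(ii),
\[
\sH X\cdot X=\sH X_0\cdot X_0+(\sH X_0+\sH X)\cdot e\in\mathcal I .
\]
Now $2\sH X$ is the gradient of $|\nabla h|^2$. So the normal to
$\partial\Omega_\kappa$ is $\n_\kappa=\sH X/|\sH X|\in\mathcal W$, and
$X\cdot\n_\kappa\in\mathcal I$. The area Jacobian of $\Psi|_M$ is
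$\mathsf J=\det(I+\eta\,d\n)/(\n\cdot\n_\kappa)\in\mathcal W$. Then \eqref{pull} holds
with
\[
\beta_\kappa=X\cdot\n_\kappa/\mathsf J,\qquad
Y_\kappa=(I+\eta\,d\n)^{-1}\bigl(X-(X\cdot\n_\kappa)\n_\kappa\bigr)^{\top},
\]
where $\top$ is projection onto the tangent plane of $M$. By \eqref{ideal},
$\beta_\kappa$ and $Y_\kappa-Y$ lie in $\mathcal I$. Each operation above is analytic
and commutes with rotations.

\emph{Locality.} The construction of $\eta,Y_\kappa,\beta_\kappa$ is pointwise. It can
be carried out on $M$ minus a small neighborhood of $\Gamma_+$, using only the bounds of
Lemma~\ref{waves}(iii) on that set. There these bounds hold for $\kappa'+\omega\kappa$
whenever $|\omega|\,\|\kappa\|\le c\,e^{cn}$. The Schwarz lemma in the complex variable
$\omega$ gives the last assertion.
\end{proof}

Define
\begin{gather*}
\mathcal X=H^{11/2}(\Omega_0)\times\mathcal D,\qquad
\mathcal Y=\Bigl\{G\in H^{7/2}(\Omega_0)\times H^5\times H^4:
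\int_{\Omega_0}G_1=\int_MG_3\Bigr\},\\
\cP_\kappa(\Phi,\sigma)=\bigl(\dv(\sC\nabla\Phi),\ \ \Phi|_M-\beta_\kappa\sigma,\ \
\n\cdot\sC\nabla\Phi-\dv_M(\sigma Y_\kappa)\bigr).
\end{gather*}
By Lemma~\ref{family} and \eqref{ideal}, $\kappa\mapsto\cP_\kappa$ is analytic with
values in the bounded operators from $\mathcal X$ to $\mathcal Y$. Let $\cB_\kappa$ be
its derivative at $0$ in the direction $\kappa$.

If $G=\cP_\kappa(\Phi,\sigma)$ and $u$ is smooth on $\R^3$, Green's formula and
\eqref{pull} give
\begin{multline}\label{green}
-\int_{\Omega_0}G_1\tilde u-\int_MG_2\,\n\cdot\sC\nabla\tilde u+\int_MG_3\tilde u\\
=\int_M\sigma\,(\nabla h\cdot\nabla u)\circ\Psi
-\int_{\Omega_0}\Phi\,\bigl((\Delta u)\circ\Psi\bigr)\det D\Psi .
\end{multline}
Write $\{G,u\}$ for the left side when $\kappa=0$. Define $[G]\in H^4$ by
$\langle[G],u|_M\rangle=\{G,u\}$ for $u$ harmonic in $\Omega_0$. The map $G\mapsto[G]$
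is bounded on $\mathcal Y$, and
\begin{equation}\label{reduce}
\cP_0(\Phi,\sigma)=G\iff
P^*\sigma=[G],\quad\Delta\Phi=G_1,\quad\Phi|_M=\beta\sigma+G_2 .
\end{equation}

Now let $Z=(\Phi,\sigma)$ be smooth, let $\kappa$ have finitely many modes, and let $u$
be harmonic in $\Omega_0$ near the support of $Z$. Differentiating \eqref{green} at
$\kappa=0$ yields
\begin{equation}\label{deriv}
\{\cB_\kappa Z+\cB'_\kappa Z,u\}
=\int_M\sigma\bigl(\nabla\kappa\cdot\nabla u+\dot\eta\,\partial_\n(X_0\cdot\nabla u)\bigr).
\end{equation}
Here $\cB'_\kappa Z$ collects the variations of $\tilde u$ and $\sC$ on the left of
\eqref{green}. They take this form after integrating by parts and using $\Delta u=0$ to
remove $\partial_\n^2u$. Thus $\cB'_\kappa Z$ is a bilinear differential expression in
$\dot\Psi$ and $\cP_0Z$. It will be negligible in both of our applications.

\begin{lemma}\label{onto}
Let $Z_\infty=(\Phi_\infty,\sigma_\infty)$ be smooth and invariant, with
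$\cP_0Z_\infty=0$ near $\overline U_+$ and $\sigma_\infty=1$ on $\Gamma_+$. For large
$m$, consider
\[
(Z,\kappa)\mapsto\cP_0Z+\cB_\kappa Z_\infty,
\]
where $Z\in\mathcal X$ has mode $m$ and
$\kappa=\sum_{\Gamma_j\subset\Gamma_+}\kappa_{j,m}[p_j]$. This map is onto the elements
of $\mathcal Y$ of mode $m$, with a right inverse bounded independently of $m$.
\end{lemma}

\begin{proof}
By \eqref{reduce} it suffices to treat
$(\sigma,\kappa)\mapsto P^*\sigma+[\cB_\kappa Z_\infty]\in H^4$, with
$\sigma\in\mathcal D$. Suppose the claim fails. By duality, along a sequence of $m$ there
are $u_m$ of mode $-m$ with $\|u_m\|_{-4}=1$ and
\[
\langle P^*\sigma+[\cB_\kappa Z_\infty],u_m\rangle
=o(1)(\|\sigma\|_{\mathcal D}+\|\kappa\|)
\]
uniformly in $\sigma$ and $\kappa$. Taking $\sigma=Eg$ shows that $u_m-\Pi_+^*u_m\to0$
in $H^{-4}$, where $\Pi_+^*$ is the transpose. Also $P\Pi_+^*u_m$ is negligible. So
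$\Pi_+^*u_m$ is smooth, and $\|\Pi_+^*u_m\|_0\ge cm^4$ because it has mode $-m$. Thus
$w=\Pi_+^*u_m/\|\Pi_+^*u_m\|_0$ satisfies the hypotheses of Lemma~\ref{gauss} for $P$.
Pass to a subsequence and choose $j$ with $c_j\ne0$. Then $\Gamma_j\subset\Gamma_+$.

Take $\kappa=\kappa_{j,m}[p]$ with $p(s)=(1-\cos s)^3$. Since $\|\kappa\|\le Cm^{23/4}$,
\begin{equation}\label{small}
\langle[\cB_\kappa Z_\infty],w\rangle=o(m^{7/4}).
\end{equation}
We now evaluate the left side by \eqref{deriv}, with $u$ the harmonic extension of $w$.
The term $\cB'_\kappa Z_\infty$ is negligible, because $\dot\Psi$ is negligible outside
$U_+$. On $M$,
\[
\nabla\kappa\cdot\nabla u=\partial_\n\kappa\,\Lambda w+(m/r)^2\kappa w
+\partial_t\kappa\,\partial_tw .
\]
Lemmas~\ref{gauss} and~\ref{waves} therefore give
\[
m^{-7/4}\int_M\sigma_\infty\nabla\kappa\cdot\nabla u\longrightarrow
\frac{4\pi}{r_j}\int_\R qW_j\,ds .
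\]
The limit is nonzero since $q\ge0$.

For the remaining term, $X_0\cdot\nabla u$ has negligible boundary values. Its Laplacian
$2\nabla^2h_0:\nabla^2u$ is $O(m^{3/2})$ in $L^2(\Omega_0)$. So its normal derivative is
$O(m^{3/2})$ in $H^{1/2}$, hence $O(m)$ in $L^2$, as it has mode $-m$. By
\eqref{etadot}, $\|\dot\eta\|_0=O(m^{1/4})$. That term is therefore $O(m^{5/4})$, and we
have contradicted \eqref{small}.
\end{proof}

\section{Failure of uniqueness}\label{fail}

On invariant distributions, $P$ and $P^*$ are Fredholm from $H^{\ell+1}$ to $H^\ell$ and
have local elliptic regularity, because $(P',\partial_\phi)$ is elliptic. If $P^*$ has a
nonzero invariant null solution, then $\Omega_0$ is already the trap we want. Until the
last step of the proof of Theorem~\ref{main}, we assume it has none.

Then $P$ is onto on invariant distributions. Let $\mathcal N$ be its invariant null
space, which is finite dimensional and contains the constants. An invariant equation
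$P^*\sigma=g$ is solvable exactly when $g\perp\mathcal N$, and then
$\|\sigma\|_{\ell+1}\le C_\ell\|g\|_\ell$. For $\Gamma_j\subset\Gamma_+$, choose an
invariant $u_j$ with $Pu_j=\delta_j$, where $\delta_j$ denotes the uniform probability
measure on $\Gamma_j$. Let $\mathcal U$ be the span of $\mathcal N$ and these $u_j$, which
are independent modulo $\mathcal N$.

\begin{lemma}\label{jets}
There is an integer $J$ with the following property. Let $\mathcal A$ be the real span of
the distributions $w\mapsto\langle\delta_0,\partial_t^iw\rangle$, $0\le i\le J$. Then
every linear form on $\mathcal U$ that vanishes on constants is
$u\mapsto\langle\fa,\Lambda u\rangle$ for some $\fa\in\mathcal A$.
\end{lemma}

\begin{proof}
Extend $u\in\mathcal U$ harmonically. Near $\Gamma_0$ it is smooth up to $M$. In the
$(r,z)$-plane it solves an analytic elliptic equation with boundary condition
$X_0\cdot\nabla u=0$. In two variables, every nonvanishing real vector field satisfies the
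complementing condition. So $u$ is analytic up to $M$ near $\Gamma_0$
\cite[Chapter~6]{Morrey}. If $\Lambda u$ vanishes to infinite order on $\Gamma_0$, it
vanishes nearby. So does $\partial_tu$, by the boundary condition, and $u$ is constant.
Since $\mathcal U$ is finite dimensional, finitely many derivatives of $\Lambda u$ on
$\Gamma_0$ separate $\mathcal U/\R$.
\end{proof}

\begin{lemma}\label{approx}
Let $D$ be large enough. Along a sequence $n\to\infty$ there are real
$Z_0,Z_1,Z_2\in\mathcal X$ made of the modes $0$, $\pm n$, $\pm2n$ respectively, a linear
map $k:\mathcal A\to\cK$ with values made of the modes $\pm n$, and $\fa_*\in\mathcal A$.
All are tempered in $n$, and they satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item $Z_1$ and $Z_2$ vanish on a fixed neighborhood of $\overline U_+$. Both $\cP_0Z_1$
and $\cB_{k(\fa_*)}Z_1+\cP_0(Z_0+Z_2)$ are negligible.
\item On that neighborhood, $\cP_0Z_0=0$ and $Z_0$ converges in $C^\infty$. Its second
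component equals $1$ on $\Gamma_+$.
\item $\langle[\cB_{k(\fa)}Z_1],u\rangle\to\langle\fa,\Lambda u\rangle$ for all
$\fa\in\mathcal A$ and $u\in\mathcal N$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a wave concentrated on $\Gamma_0$.} Let $\chi$ be a cutoff equal to $1$ near
$\Gamma_0$ and to $0$ near the other circles. By Theorem~\ref{DS}, $\chi\Pi_-$ is not
smoothing but $P^*\chi\Pi_-$ is. By the closed graph theorem, some distribution $w$ in the
range of $\chi\Pi_-$ is not smooth. It is smooth off $\Gamma_0$, and $P^*w$ is smooth. By
\eqref{ell}, the $L^2$ norms of its Fourier components are not rapidly decreasing. After
conjugating $w$ if necessary, its component of mode $-n$ has norm at least $n^{-K}$ for some
$K$ and infinitely many $n$.

Normalize this component to get $\sigma$, and let $\Phi$ be the harmonic extension of
$\beta\sigma$. Both are negligible away from $\Gamma_0$. After a cutoff we obtain
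$Z=(\Phi,\sigma)$, tempered and supported in a fixed compact subset of $U_0$, with
$\cP_0Z$ negligible. Along a subsequence, Lemma~\ref{gauss} gives $\sigma$ the profile
$W=c_0e^{b_0s^2/2}$ with $c_0\neq0$. Put $Z_1=\re Z$.

\emph{Step 2: interaction with a wave of the opposite mode.} Let $\kappa=\kappa_{0,n}[p]$,
and let $u$ be smooth, invariant and harmonic in $U_0$. Write $Y=\gamma(t)\partial_t$ near
$\Gamma_0$, so that $\gamma^2+\beta^2=1$ and $\gamma(0)=1$. On $M$ put
$\varphi=X_0\cdot\nabla u$. Then $\partial_tu=(\varphi-\beta\partial_\n u)/\gamma$. Up to
first order terms in $u$, the equation $\Delta u=0$ gives
$\partial_\n(X_0\cdot\nabla u)=\gamma\,\partial_t\partial_\n u-\beta\,\partial_t^2u$. Hence,
modulo multiples of $\varphi$ and $\partial_t\varphi$,
\[
\partial_\n(X_0\cdot\nabla u)=\gamma^{-1}\partial_t\partial_\n u+e(t)\,\partial_\n u
\]
for a fixed smooth $e$. Integrating by parts in \eqref{deriv}, we obtain
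\begin{equation}\label{source}
\{\cB_\kappa Z+\cB'_\kappa Z,u\}=\int_M\bigl(a\,\partial_\n u+\varsigma\,X_0\cdot\nabla u\bigr).
\end{equation}
Here $a$ and $\varsigma$ are smooth, invariant and supported in $U_0$, and
\[
a=\sigma\bigl(\partial_\n\kappa-\beta\gamma^{-1}\partial_t\kappa+e\dot\eta\bigr)
-r^{-1}\partial_t\bigl(r\gamma^{-1}\sigma\dot\eta\bigr).
\]

By Lemma~\ref{waves}, $n^{-1/2}X_0\cdot\nabla\kappa\to q'+b_0sq$ at $t=s/\sqrt n$, with
Gaussian bounds. Also $W(q'+b_0sq)=(Wq)'$. Using \eqref{etadot}, we find
\begin{equation}\label{moments}
n^{i/2-3/4}\int_Mt^ia\longrightarrow
2\pi\int_\R\Bigl(s^i+\frac{2r_0\,i(i-1)}{|\nabla F_0|_{\Gamma_0}}s^{i-2}\Bigr)Wq\,ds .
\end{equation}

We claim that the right sides, for $0\le i\le J$, are independent linear forms of $p$
when $D$ is large. Otherwise some nonzero polynomial times a Gaussian would be orthogonal to
$(1-e^{i\vartheta_0s})^5e^{i\nu\vartheta_0s}$ for all integers $\nu$. Its Fourier
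transform, sampled on $\vartheta_0\mathbb Z$, would have vanishing fifth differences and
tend to zero. So all the samples would vanish. This is impossible, since that transform is
again a nonzero polynomial times a Gaussian. We fix such a $D$.

Given $\fa\in\mathcal A$, we can now choose $p$, linearly in $\fa$, with
\[
\tfrac12\int_Mt^ia=\langle\fa,t^i\rangle\quad(0\le i\le J),\qquad
|p|\le Cn^{J/2-3/4}|\fa| .
\]
If $w$ is invariant and $w=O(t^{J+1})$, the same Gaussian bounds give
\[
\Bigl|\int_Maw\Bigr|\le C|p|\,n^{3/4-(J+1)/2}\|w\|_{C^{J+1}}
\le Cn^{-1/2}|\fa|\,\|w\|_{C^{J+1}} .
\]
So $a_n(\fa):=\frac12\re a$ converges to $\fa$ in the dual of $C^{J+1}(M)$. Put
$k(\fa)=\re\kappa$. Then
\[
\cB_{k(\fa)}Z_1=\tfrac12\re\cB_\kappa Z+\tfrac12\re\cB_\kappa\overline Z ,
\]
where the first term is invariant and the second has modes $\pm2n$. Since
$\cB'_\kappa Z$ is negligible, \eqref{source} proves (iii).

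\emph{Step 3: the invariant corrector.} By Lemma~\ref{jets} and the convergence just
proved, there is a convergent sequence $\fa_*\in\mathcal A$ such that $a_n=a_n(\fa_*)$
satisfies
\[
\langle a_n,\Lambda u\rangle=0\quad(u\in\mathcal N),\qquad
\langle a_n,\Lambda u_j\rangle=-1\quad(\Gamma_j\subset\Gamma_+).
\]
From now on $\kappa$ and $\varsigma$ correspond to $\fa_*$. Let $\hat\sigma$ be the
invariant solution of $P^*\hat\sigma=-\Lambda a_n$. On $\Gamma_j\subset\Gamma_+$ its value
is $\langle\hat\sigma,Pu_j\rangle=1$. It converges in a negative Sobolev space, hence in
$C^\infty$ off $\overline U_0$ by elliptic regularity.

Put $G=\frac12\re(\cB_\kappa Z+\cB'_\kappa Z)$ and
$\sigma_0=\hat\sigma-\frac12\re\varsigma$. By \eqref{source}, $P^*\sigma_0=-[G]$. So
\eqref{reduce} gives a smooth $Z_0=(\Phi_0,\sigma_0)$ with $\cP_0Z_0=-G$, and
$\|Z_0\|_{\mathcal X}\le C\|G\|_{\mathcal Y}$ is tempered.

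To identify $\Phi_0$, take an invariant $u$ that vanishes on $M$ and whose Laplacian in
$\Omega_0$ is compactly supported in $\Omega_0\setminus\overline U_0$. Then \eqref{green}
and \eqref{source} give
\[
\int_{\Omega_0}\Phi_0\Delta u=\int_M(\beta\hat\sigma+a_n)\,\partial_\n u .
\]
Thus, off $\overline U_0$, $\Phi_0$ is the harmonic extension of $\beta\hat\sigma+a_n$, and
it converges there in $C^\infty$ up to $M$. This proves (ii).

\emph{Step 4: the modes $\pm2n$.} The term $G'=\frac12\re\cB_\kappa\overline Z$ is tempered
and supported in $U_0$. By pseudolocality, $[G']$ is negligible off $\overline U_0$, so
$\Pi_+[G']$ is negligible. Put $\sigma_2=-E[G']$ and solve the Dirichlet problem in
\eqref{reduce} with data $-G'$. The resulting $Z_2$ is tempered, and $\cP_0Z_2+G'$ is
negligible. By pseudolocality again, $Z_2$ is negligible off $\overline U_0$. Cutting it off
outside a small neighborhood of $\overline U_0$ gives (i).
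\end{proof}

\begin{theorem}\label{main}
There are a bounded star-shaped domain $\Omega\subset\R^3$ with real analytic boundary, and
an admissible measurement, with the following property. For $S=\overline\Omega$ or
$S=\partial\Omega$, and every $\lambda>0$, there is $f\in\mathcal H$ such that
$\mathcal F_{\lambda,f}$ has two nonzero, mutually singular minimizers. The set $Q$ consists
of a disk and finitely many tori, $\rho$ is area, and $v$ is the normal to $Q$.
\end{theorem}

\begin{proof}
\emph{Step 1: an exact solution.} Let $\mathcal X_n$ and $\mathcal Y_n$ be the subspaces
made of modes divisible by $n$. Let $\tau$ be a large negative power of $n$, to be fixed
below. For $x=(\fa,\kappa,Z)\in\mathcal A\times\cK_n^+\times\mathcal X_n$, define elements
of $\mathcal Y_n$ by
\begin{align*}
\mathcal G(x)&=\cP_{\tau k(\fa_*+\fa)+\kappa}\bigl(\tau^{-1}Z_1+Z_2+Z_0+Z\bigr),\\
\mathcal Lx&=\cB_{k(\fa)}Z_1+\cB_\kappa Z_0+\cP_0Z .
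\end{align*}
By the locality statement of Lemma~\ref{family}, we may drop $\kappa$ from the operator
acting on $\tau^{-1}Z_1+Z_2$, with an exponentially small error. Taylor's formula and
Lemma~\ref{approx}(i) then give
\begin{equation}\label{taylor}
\|\mathcal G(x)-\mathcal Lx\|\le n^K(\tau+\|x\|^2)
\end{equation}
for complex $x$ in a fixed ball and large $n$. The exponent $K$ depends only on the
tempered bounds in Lemma~\ref{approx}, and not on the power chosen for $\tau$.

Next we build a right inverse $\mathcal R$ of $\mathcal L$. Let $\chi$ be a cutoff equal to
$1$ near $\overline U_+$ and supported where Lemma~\ref{approx}(ii) holds. Then $\chi Z_0$
converges to some $Z_\infty$ as in Lemma~\ref{onto}. By locality,
$\cB_\kappa((1-\chi)Z_0)=O(e^{-cn}\|\kappa\|)$. So
$\cB_\kappa Z_0=\cB_\kappa Z_\infty+o(1)\|\kappa\|$ on $\cK_n^+$. The conclusion of
Lemma~\ref{onto} therefore holds with $Z_0$ in place of $Z_\infty$, uniformly over the
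nonzero multiples of $n$.

Given $G\in\mathcal Y_n$, Lemmas~\ref{jets} and~\ref{approx}(iii) let us choose $\fa$,
linearly in the invariant part of $G$, so that $[G-\cB_{k(\fa)}Z_1]\perp\mathcal N$ and
$|\fa|\le C\|G\|$. Orthogonality to constants is part of the definition of $\mathcal Y$. We
then solve $\cP_0Z+\cB_\kappa Z_0=G-\cB_{k(\fa)}Z_1$ mode by mode, using \eqref{reduce} for
mode zero. This defines $\mathcal R$, and $\|\mathcal R\|\le n^K$ after increasing $K$.

Take $\tau=n^{-4K-2}$ and fix a large $n$. By \eqref{taylor}, the holomorphic map
\begin{equation}\label{fix}
x\mapsto\mathcal R\bigl(\mathcal Lx-\mathcal G(x)\bigr)
\end{equation}
sends the ball of radius $\sqrt\tau$ into the ball of radius $2\sqrt\tau/n$. By Cauchy's
estimate it is a contraction of the ball of radius $\sqrt\tau/2$. Its fixed point $x$ is
real and satisfies $\mathcal G(x)=0$.

Put $\kappa'=\tau k(\fa_*+\fa)+\kappa$, $h=h_0+\kappa'$ and $\Omega=\Omega_{\kappa'}$. Let
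$\sigma$ be the second component of $\tau^{-1}Z_1+Z_2+Z_0+Z$. It is continuous and close to
$1$ on $\Gamma_+$, so $\sigma\neq0$. By \eqref{green},
\begin{equation}\label{final}
\int_M\sigma\,(\nabla h\cdot\nabla u)\circ\Psi=0\qquad
\text{for every $u$ harmonic near }\overline\Omega .
\end{equation}

\emph{Step 2: continuation of $h$.} So far $h$ might be singular on $\Gamma$, where the tori
touch $\Omega$. Let $x_\alpha$ be $x$ rotated by the angle $\alpha$, with rotations acting
trivially on $\mathcal A$. It is the fixed point of \eqref{fix} with $k$, $Z_1$, $Z_2$ and
$\mathcal R$ replaced by their rotated versions. These are trigonometric polynomials in
$\alpha$. For $\mathcal R$ this holds because its only ingredient that does not commute with
rotations is $\cB_{k(\fa)}Z_1$.

The rotated map is thus holomorphic in $\alpha$, and it is still a contraction for small
complex $\alpha$. So $x_\alpha$ is analytic near $\alpha=0$, hence on the whole circle. The
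coefficients $p_{j,m}$ of $\kappa'$ therefore decay exponentially.

By Lemma~\ref{waves}(i), $\kappa'=\sum_jh^j$, where $h^j$ is harmonic on and outside a torus
$Q^j$ lying in the interior of $T_j$, and vanishes at infinity. Having no invariant part,
$h^j$ has zero flux through $Q^j$. Extend it inside $Q^j$ by solving the Neumann problem with
the same normal derivative. The result is the double layer potential of its jump. With
$Q=Q_0\cup\bigcup_jQ^j$, we conclude that $h=h_g$ near $\overline\Omega$ for some
$g\in L^2(Q)$.

This measurement satisfies (H2), and the disk $Q_0$ ensures (H1). The boundary of $\Omega$ is
a regular level surface of the analytic function $|\nabla h|^2$. It is $C^1$-close to $M$, so
$\Omega$ is star-shaped. By subharmonicity, $|\nabla h|\le1$ on $\overline\Omega$.

\emph{Step 3: two minimizers.} In the case set aside at the start of this section, the same
conclusions and \eqref{final} hold with $h=h_0$, $\Psi=\mathrm{id}$ and $Q=Q_0$. In either
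case, let $\bmu^\pm$ be $\nabla h$ times the image under $\Psi$ of the measure with density
$\sigma^\pm$ on $M$. These measures are mutually singular. Taking $u=h$ in \eqref{final}
shows that they have the same, nonzero, norm. By \eqref{final} their difference is silent, so
$A\bmu^+=A\bmu^-$. For $f=A\bmu^++\frac\lambda2g$, both satisfy \eqref{CP}.
\end{proof}

\begin{rmk}
Adding measurements outside $\overline\Omega$ does not restore uniqueness. The difference
$\bmu^+-\bmu^-$ is silent, and $g$ can be extended by zero.
\end{rmk}

\begin{rmk}
The set $Q$ in Theorem~\ref{main} is adapted to the sample. We have not decided whether
uniqueness can fail when $Q$ is a single planar region lying above $S$. By
Theorem~\ref{uniq}, a $C^1$ body for which it did would be real analytic and non-convex.
\end{rmk}

\appendix
\section{}

\begin{proof}[Proof of Lemma~\ref{waves}]
Take toroidal coordinates
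\[
r=\frac{a\sinh\xi}{\cosh\xi-\cos\theta},\qquad z=z_0+\frac{a\sin\theta}{\cosh\xi-\cos\theta}
\]
in which $T_j=\{\xi\ge\xi_j\}$ and $\Gamma_j=\{\xi=\xi_j,\ \theta=\theta_j\}$. Then
$|\nabla\xi|=(\sinh\xi)/r$, and $r^{-1/2}w(\xi,\theta)e^{im\phi}$ is harmonic exactly when
\begin{equation}\label{tor}
w_{\xi\xi}+w_{\theta\theta}=Vw,\qquad V=(m^2-\tfrac14)/\sinh^2\xi .
\end{equation}
For $\omega\ge0$, let $R_\omega$ solve $R''=(V+\omega)R$ with $R(0)=0$ and $R(\xi_j)=1$. Put
$m'=\lfloor\sqrt m\rfloor$ and, for $|\nu|\le D$,
\[
\psi_{j,\nu}=(r_j/r)^{1/2}R_\omega(\xi)\,e^{i\nu m'(\theta-\theta_j)+im\phi},\qquad
\omega=(\nu m')^2 .
\]
These are the classical toroidal harmonics \cite[Chapter~8]{Leb}. They are harmonic off the
circle $\xi=\infty$ and vanish at infinity.

\emph{Bounds.} The function $\varrho=\sinh\xi\,R_\omega'/R_\omega$ has $\varrho(0)=m+\frac12$
and
\[
\sinh\xi\,\varrho'=\varrho\cosh\xi+\omega\sinh^2\xi+m^2-\tfrac14-\varrho^2 .
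\]
On $(0,\xi_j+1]$ the right side is positive at $\varrho=m$, and negative at $\varrho=m+C$ for
a large $C$. So $m\le\varrho\le m+C$ there, and $\varrho'=O(m)$ near $\xi_j$. Integrating, we
see that $\psi=\psi_{j,\nu}$ satisfies
\[
|\psi|\le Ce^{-cm(\xi_j-\xi)}\quad(\xi\le\xi_j),\qquad
|\psi|\le Ce^{Cm(\xi-\xi_j)}\quad(\xi_j\le\xi\le\xi_j+1).
\]
This is (i) for $\psi$. On $M$ we have $\xi=\xi_j-\alpha_j(\sinh\xi_j)t^2+O(t^3)$ and
$\theta=\theta_j+\vartheta_jt+O(t^2)$, with $\alpha_j>0$ and $\vartheta_j\ne0$. This gives
(iv) for $\psi$, with $p(s)=e^{i\nu s}$.

Let $y\in M$, $d=\dist(y,\Gamma_j)$ and $e=X_0(y)$. On the real ball of radius $c(d^2+1/m)$
about $y$ we have $|\psi|\le Ce^{-cmd^2}$. For small $d$, both $\partial_e\xi$ and
$\partial_e\phi$ are $O(d+1/m)$ on that ball, because $X_0$ is tangent to the meridians of
$\partial T_j$ on $\Gamma_j$. So $\partial_e\log\psi=O(md+\sqrt m)$ and
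$\partial_e^2\log\psi=O(m)$. Hence
\[
|\partial_e^i\psi|\le Cm^{i/2}e^{-cmd^2},\qquad i=0,1,2 .
\]
For $d$ bounded below, the same follows from interior estimates. The functions
$\partial_e^i\psi$ are harmonic. By Poisson's formula they extend, with the same bounds, to a
complex ball of comparable radius. Since $|\beta(y)|\le Cd$, Cauchy's estimates give (iii) for
$\psi$.

\emph{Vanishing on $\Gamma$.} Let $\mathsf L$ be the Friedrichs realization of
$-\partial_\xi^2+V$ in $L^2(0,\xi_j)$. Then $\mathsf L\ge cm^2$ and
$R_\omega=R_0-\omega(\mathsf L+\omega)^{-1}R_0$. Green's formula gives
\[
R_\omega'(\xi_j)-R_0'(\xi_j)=\omega(R_\omega,R_0)
=\omega\|R_0\|^2-\omega^2\bigl((\mathsf L+\omega)^{-1}R_0,R_0\bigr).
\]
Since $R_0\ge c$ on $[\xi_j-1/m,\xi_j]$, we have $\|R_0\|^2\ge c/m$. Testing with a bump
function $\chi$ on that interval gives
$(\mathsf L^{-1}R_0,R_0)\ge(R_0,\chi)^2/(\mathsf L\chi,\chi)\ge cm^{-3}$.

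For a function $(r_j/r)^{1/2}we^{im\phi}$ harmonic near $\Gamma_j$, put
$\partial=(im')^{-1}\partial_\theta$ and $w^\flat=w_\xi-R_0'(\xi_j)w$. Consider the values at
$(\xi_j,\theta_j)$ of
\[
w,\qquad\partial w,\qquad\partial^2w,\qquad
\frac{\partial w^\flat}{m'^2\|R_0\|^2},\qquad
\frac{m'^2\|R_0\|^2\,\partial^2w-w^\flat}{m'^4\,(\mathsf L^{-1}R_0,R_0)} .
\]
By \eqref{tor}, these five forms vanish exactly when the function and its derivatives up to
order two vanish on $\Gamma_j$. Since $\omega=O(m)$ and $\mathsf L\ge cm^2$, their values on
$\psi_{j,\nu}$ are $1,\nu,\nu^2,\nu^3,\nu^4$, up to $O(1/m)$. Their coefficients are tempered,
so their values on $\psi_{i,\nu}$ with $i\neq j$ are $O(e^{-cm})$.

If $p(s)=\sum p_\nu e^{i\nu s}$ lies in $\mathcal T$, then $\sum p_\nu\nu^\ell=0$ for
$0\le\ell\le4$. We look for
\[
\kappa_{j,m}[p]=\sum_\nu p_\nu\psi_{j,\nu}+\sum_i\sum_{\nu=0}^4\epsilon_{i,\nu}\psi_{i,\nu}
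\]
satisfying (ii). This is a square linear system for the $\epsilon_{i,\nu}$. Its diagonal blocks
tend to an invertible Vandermonde matrix, and its other blocks are $O(e^{-cm})$. For large $m$
it has a unique solution, with $\epsilon_{j,\nu}=O(|p|/m)$ and
$\epsilon_{i,\nu}=O(e^{-cm}|p|)$ for $i\ne j$. Properties (i), (iii) and (iv) then follow from
those of the $\psi_{i,\nu}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ang} S.~B. Angenent. Nonlinear analytic semiflows. {\em Proc. Roy. Soc. Edinburgh
Sect. A}, 115:91--107, 1990.

\bibitem{Backus} G.~E. Backus. Non-uniqueness of the external geomagnetic field determined by
surface intensity measurements. {\em J. Geophys. Res.}, 75:6339--6341, 1970.

\bibitem{Notes} L.~Baratchart, D.~P. Hardin, and C.~Villalobos Guill\'en. Notes on the
discretization of TV-norm regularized inverse potential problems. arXiv:2505.00710, 2025.

\bibitem{BHV} L.~Baratchart, D.~P. Hardin, and C.~Villalobos Guill\'en. Uniqueness for
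TV-regularized inverse problems with source in divergence form. arXiv:2610.11719, 2026.

\bibitem{BVH} L.~Baratchart, C.~Villalobos Guill\'en, and D.~P. Hardin. Inverse potential
problems in divergence form for measures in the plane. {\em ESAIM: COCV}, 27:87, 2021.

\bibitem{BVHNS} L.~Baratchart, C.~Villalobos Guill\'en, D.~P. Hardin, M.~C. Northington, and
E.~B. Saff. Inverse potential problems for divergence of measures with total variation
regularization. {\em Found. Comput. Math.}, 20:1273--1307, 2020.

\bibitem{BP} K.~Bredies and H.~K. Pikkarainen. Inverse problems in spaces of measures.
{\em ESAIM: COCV}, 19:190--218, 2013.

\bibitem{DS} J.~J. Duistermaat and J.~Sj\"ostrand. A global construction for
pseudo-differential operators with non-involutive characteristics. {\em Invent. Math.},
20:209--225, 1973.

\bibitem{EK} Yu.~V. Egorov and V.~A. Kondrat'ev. The oblique derivative problem.
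{\em Mat. Sb.}, 78:148--176, 1969.

\bibitem{Hor} L.~H\"ormander. Pseudo-differential operators and non-elliptic boundary
problems. {\em Ann. of Math.}, 83:129--209, 1966.

\bibitem{KMO} T.~Kan, R.~Magnanini, and M.~Onodera. The interior Backus problem: local
resolution in H\"older spaces. arXiv:2212.00413, 2022.

\bibitem{Leb} N.~N. Lebedev. {\em Special Functions and Their Applications}. Dover, 1972.

\bibitem{Morrey} C.~B. Morrey. {\em Multiple Integrals in the Calculus of Variations}.
Springer, 1966.

\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. {\em Ann. of Math.}, 60:383--396, 1954.

\end{thebibliography}

\end{document}
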